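\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ave}{\operatorname*{ave}}

\begin{document}
\title{Lower bounds for depth-first search in Bayesian fusion estimation over graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the de-noising of a signal that changes across at most $s$ edges of a graph with $n$ vertices. Horseshoe fusion replaces the graph by a depth-first search (DFS) chain and has squared error of order $s\log n$. We show that no prior and no choice of search improves this order, even on graphs where the problem is much easier. Fix $\gamma>0$, let $s\le n^{1-\gamma}$, and let $k$ be at most a small multiple of $s$. We construct a family of $k$-edge-connected graphs with minimax risk $O((s/k)\log n)$. Every procedure that sees the graph only through a DFS has error at least of order $s\log n$ on almost all of them. The search may be chosen after seeing the data, and posteriors may be pooled over any number of searches. Consequently, over graphs of average degree at most $d$, the best DFS method loses a worst-case factor of exactly order $d$, for $d$ between $4$ and a small multiple of $s$. If $s\ge32$ and $sk\le n^{1/26}$, the lower bound persists on nearly regular graphs, for methods that use only the reordered data and a search independent of the noise. When $k>s$, that example has only two unknown parameters.
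\end{abstract}

\section{Introduction}

Measurements attached to the nodes of a network arise in imaging, genomics, transport and epidemiology. There is usually one observation for each unknown, so inference has to rely on structure. A common assumption is that the signal rarely changes between neighbors. Let $G=(V,E)$ be a simple connected graph on $V=\{1,\ldots,n\}$, and suppose that we observe
\begin{equation}
y_i=\theta_{0,i}+\sigma_0z_i,\qquad z_i\stackrel{iid}{\sim}N(0,1),\qquad i\in V.
\label{eqn:model}
\end{equation}
We say that an edge is cut by $\theta$ if $\theta$ takes different values at its ends. The parameter space $l_0[G,s]$ consists of all $\theta\in\R^n$ that cut at most $s$ edges.

When $G$ is a chain, many methods are available. They include the fused lasso \citep{tibshirani2005} and Bayesian fusion with heavy-tailed priors on the increments \citep{song2020}. A general graph can be turned into a chain by listing its vertices in the order of a depth-first search (DFS). This device was used in online learning by \cite{herbster2008} and in de-noising by \cite{padilla2018}, who showed that a signal in $l_0[G,s]$ has at most $2s$ jumps along the chain. \cite{banerjeeshen2020} put a $t$ prior on these increments, and \cite{banerjee2021} used the Horseshoe prior of \cite{carvalho2010}. Both papers give the posterior contraction rate $s\log n$ for the squared error on every graph. Both also pool posterior samples from searches with different roots.

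How far can this rate be improved? \cite{fan2018} proved that the minimax risk is at least of order $(s/d)\log(n/s)$ on a graph of average degree $d\le s/4$. On graphs of bounded average degree there is therefore little to gain. On $k$-edge-connected graphs, however, their weighted estimator gains a factor of order $k$. A DFS chain sometimes makes the same gain. On the complete graph, a signal in $l_0[G,s]$ is constant outside $O(s/n)$ vertices, so every chain has $O(s/n)$ jumps. One might hope that a well chosen search, or the pooling of many searches, always benefits from connectivity in this way. \cite{banerjeeshen2020} asked how the choice of search algorithm affects estimation. \cite{padilla2018} observed that their total variation rate is slower than the optimal rate on grids, but grids have bounded degree and give no such gap over $l_0[G,s]$. We know of no earlier bound that separates all searches and all estimators from the minimax risk.

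We show that this hope fails. On a family of $k$-edge-connected graphs, every procedure based on a DFS has squared error at least $(1-\varepsilon)\sigma_0^2s\log(n/s)$, provided that $s/n$ and $k\log n/\{s\log(n/s)\}$ are small enough. This is the order of the risk on a path. For $s\le n^{1-\gamma}$ it exceeds the minimax risk by a factor of order $k$, and no larger loss is possible at the average degree of our graphs. The loss is caused by the search, since the same Horseshoe prior does well along chains taken from other spanning trees. The reason is combinatorial. Our graphs together admit only $n^{O(k)}$ searches, too few to reveal where the signal changes.

Section~\ref{sec:model} describes the prior and the procedures covered, and Section~\ref{sec:graphs} constructs the graphs. The lower bounds and the matching upper bounds are in Section~\ref{sec:theory}. Section~\ref{sec:regular} gives a second construction in which all degrees are comparable. We close with a discussion. Lemmas and proofs are in the Appendix.

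We write $\#A$ for the size of a set, $\one_A$ for its indicator vector and $e_i$ for a coordinate vector. The Euclidean and maximum norms are $\|\cdot\|_2$ and $\|\cdot\|_\infty$, and $\ave$ is a uniform average. Expectation under (\ref{eqn:model}) is $\E_{\theta_0}$. The minimax risk for known $\sigma_0$ is
$$\mathcal M(G,s)=\inf_{\hat\theta}\sup_{\theta_0\in l_0[G,s]}\E_{\theta_0}\|\hat\theta-\theta_0\|_2^2.$$
A graph is $k$-edge-connected if it stays connected after any $k-1$ edges are removed. The letters $s,k,r$ denote positive integers, $n\ge3$, and $C$ is a universal constant that may change between occurrences.

\section{Bayesian modeling and depth-first procedures}
\label{sec:model}

Given an ordering $v_1,\ldots,v_n$ of the vertices, the Horseshoe fusion prior is
\begin{equation}
\begin{gathered}
\theta_{v_1}\mid\sigma\sim N(0,\lambda_0^2\sigma^2),\qquad
\theta_{v_i}-\theta_{v_{i-1}}\mid\lambda_i,\tau,\sigma\stackrel{ind}{\sim}N(0,\lambda_i^2\tau^2\sigma^2),\\
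\lambda_i\stackrel{iid}{\sim}C^+(0,1),\quad 2\le i\le n,\qquad \sigma^2\sim IG(a_\sigma,b_\sigma).
\end{gathered}
\label{eqn:prior}
\end{equation}
Here $C^+$ is the half-Cauchy law and $IG$ is the inverse gamma law. The global scale $\tau$ is either fixed or given a prior of its own. Our lower bounds hold for every such choice.

A \emph{run} of DFS on $G$ consists of the rooted spanning tree built by the search, together with the order in which the vertices are discovered. Let $\mathcal D(G)$ be the set of all runs, over all roots and all ways of choosing the next neighbor. We use three standard properties \citep{tarjan1972,cormen2009}, counting each vertex among its own descendants.
\begin{enumerate}
\item[(D1)] Every edge of $G$ joins a vertex to one of its descendants.
\item[(D2)] The descendants of a vertex are discovered consecutively. The run is determined by the rooted tree and an ordering of the children of each vertex.
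\item[(D3)] If a vertex set induces a connected subgraph, then all its members are descendants of the member discovered first.
\end{enumerate}

An \emph{$r$-run procedure} is a Markov kernel $Q(\cdot\mid R_1,\ldots,R_r,y)$ that maps $r$ runs and the data to a distribution on $\R^n$. It may depend on $n,s,k$ and $\sigma_0$, and it sees the vertex labels and the trees. It has no other access to $G$. The posterior under (\ref{eqn:prior}) along a DFS chain is a one-run procedure. So is the posterior under any other prior on that chain or on the DFS tree. Point estimators are degenerate kernels, so the DFS fused lasso and the posterior mean averaged over $r$ roots are also covered.

We measure success in the way most favorable to the procedure:
\begin{equation}
\mathcal S_Q(G,\theta_0;\rho)=\E_{\theta_0}\max_{R_1,\ldots,R_r\in\mathcal D(G)}Q\big(\|\theta-\theta_0\|_2^2\le\rho\mid R_1,\ldots,R_r,y\big).
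\label{eqn:success}
\end{equation}
The maximum is inside the expectation, so the runs may be chosen with knowledge of $G$, $y$ and even $\theta_0$. A mixture cannot give a ball more mass than its best component does. Hence (\ref{eqn:success}) with $r=1$ also controls posteriors pooled over any number of runs, with any weights. This includes Bayesian model averaging over $\mathcal D(G)$.

\section{Construction of the graphs}
\label{sec:graphs}

Fix $\delta\in(0,1)$ and integers $m\ge k$, $\ell\ge2$ and $a\ge1$ such that
\begin{equation}
m(a\ell+1)+1\le n-2k.
\label{eqn:fit}
\end{equation}
Join the first $n-2k$ vertices into a path. Divide the other $2k$ vertices, which we call hubs, into two sets $U$ and $U'$ of size $k$. Along the path, mark $m$ disjoint windows, each made of $\ell$ consecutive blocks of $a$ vertices. By (\ref{eqn:fit}) we can leave a spare vertex before each window and after the last one.

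For $x=(x_1,\ldots,x_m)\in\{1,\ldots,\ell\}^m$, let $S_x$ be the union over $j$ of block $x_j$ of window $j$. The graph $G_x$ has the following edges:
\begin{enumerate}
\item[(i)] the edges of the path;
\item[(ii)] all edges between $U$ and $S_x$;
\item[(iii)] all edges between $U'$ and the path vertices outside $S_x$.
\end{enumerate}
The corresponding signal is
\begin{equation}
\theta_x=\sigma_0ha^{-1/2}\,\one_{S_x\cup U},\qquad h=(1-\delta)\sqrt{2\log\ell}.
\label{eqn:signal}
\end{equation}

Each of the two level sets of $\theta_x$ is spanned by a complete bipartite graph with both sides of size at least $k$. Each is therefore $k$-edge-connected. Exactly $2m$ edges join the two sets, and all of them lie on the path. Thus $G_x$ is $k$-edge-connected and $\theta_x\in l_0[G_x,2m]$. The graph has fewer than $(k+1)n$ edges, so its average degree is below $2k+2$.

The edges at the hubs identify $S_x$, but a DFS uses very few of them. It can leave the path only by discovering a new hub. Lemma~\ref{lemma:runs} shows that every DFS tree of $G_x$ contains all but at most $4k$ edges of the path, and hence at least $2m-4k$ of the $2m$ cut edges. This use of a small separator resembles the toughness obstruction to Hamiltonian cycles \citep{chvatal1973}. It shows that DFS trees cannot in general be thin. By contrast, a recent preprint proves that every $k$-edge-connected graph has some spanning tree containing at most a fraction $C/k$ of every cut \citep{openai2026}. We do not use that result.

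\section{Theoretical results}
\label{sec:theory}

We first state the conditions, then the lower bounds, and then the upper bounds against which they should be read.

\begin{assumption}
For a constant $c>0$, we have $s\le cn$ and $rk\log n\le c\,s\log(n/s)$.
\label{assump:range}
\end{assumption}

\begin{assumption}
In (\ref{eqn:prior}), $\tau=n^{-4}$. The quantities $\lambda_0,a_\sigma,b_\sigma$ and $\sigma_0$ are fixed. The signal $\theta_0$ is not constant and satisfies $\|\theta_0\|_\infty\le\sigma_0\sqrt{2\log n}$.
\label{assump:prior}
\end{assumption}

When $s\le n^{1-\gamma}$, Assumption~\ref{assump:range} allows $rk$ to be as large as $c\gamma s$. Assumption~\ref{assump:prior} is needed only for the upper bound on the Horseshoe posterior. Given $\varepsilon\in(0,1)$, Theorems~\ref{thm:main} and~\ref{thm:mean} use the graphs of Section~\ref{sec:graphs} with
\begin{equation}
m=\lfloor s/2\rfloor,\qquad \ell=\lfloor n/s\rfloor,\qquad a=1,\qquad \delta=\varepsilon/5.
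\label{eqn:choice}
\end{equation}
Then $\theta_x\in l_0[G_x,s]$, and $\theta_x$ meets the condition on the signal in Assumption~\ref{assump:prior}.

\begin{theorem}
For every $\varepsilon\in(0,1)$ there is $c=c(\varepsilon)>0$ such that, under Assumption~\ref{assump:range}, every $r$-run procedure $Q$ satisfies
$$\ave_x\ \mathcal S_Q\big(G_x,\theta_x;\ (1-\varepsilon)\sigma_0^2\,s\log(n/s)\big)\le\exp\{-c\,s\log(n/s)\}.$$
\label{thm:main}
\end{theorem}

By Markov's inequality, any given procedure fails on all but an exponentially small fraction of the graphs $G_x$. The order of the bound is sharp throughout the range of the theorem, because penalized least squares along any DFS chain has risk at most $C\sigma_0^2s\log(en/s)$; see facts (F1) and (F2) in the Appendix.

The result also fixes the meaning of the graph theorem of \citet[Theorem~9]{banerjee2021}. Assumption~6 of that paper describes the sparsity as a number of constant subgraphs, while its proof uses the number of cut edges. Our signals have only two constant subgraphs, so the first reading is not tenable.

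Theorem~\ref{thm:main} covers pooled posteriors for any number of runs. It covers their means only when $r$ satisfies Assumption~\ref{assump:range}, since an average can be closer to the truth than each of its terms. The next result removes the limit on $r$, at the cost of a logarithmic factor in the range of $k$.

\begin{theorem}
Fix $\varepsilon\in(0,1)$, and let $n\to\infty$ with $s=o(n)$ and $k\log^2n=o(s\log(n/s))$. Let $f(R,y)$ be any point estimator based on one run such that $\|f(R,y)\|_\infty\le\|y\|_\infty$. Draw $x$ uniformly and draw $y$ from (\ref{eqn:model}) with $\theta_0=\theta_x$. With probability tending to one, every convex combination $\hat\theta$ of the vectors $f(R,y)$, $R\in\mathcal D(G_x)$, satisfies
$$\|\hat\theta-\theta_x\|_2^2>(1-\varepsilon)\sigma_0^2\,s\log(n/s).$$
The condition on $f$ holds for the posterior mean under (\ref{eqn:prior}), whatever the value or prior of $\tau$.
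\label{thm:mean}
\end{theorem}

We now compare these bounds with what the graph allows. A $k$-edge-connected graph has $\kappa=\max(1,\lfloor k/2\rfloor)$ edge-disjoint spanning trees. Run DFS on each of these trees, instead of on $G$, to get $\kappa$ chains. Let $\bar\Pi(\cdot\mid y)$ be the equally weighted mixture of the $\kappa$ posteriors under (\ref{eqn:prior}).

\begin{theorem}
Let $G$ be $k$-edge-connected.
\begin{enumerate}
\item[(i)] We have $\mathcal M(G,s)\le C\sigma_0^2(1+s/k)\log n$.
\item[(ii)] Suppose that Assumption~\ref{assump:prior} holds, $k\le s$ and $(s/k)\log n=o(n)$. For every $M_n\to\infty$,
$$\E_{\theta_0}\bar\Pi\big(\|\theta-\theta_0\|_2^2>M_n\sigma_0^2(s/k)\log n\mid y\big)\to0,$$
uniformly over such $G$ and $\theta_0\in l_0[G,s]$.
\end{enumerate}
\label{thm:upper}
\end{theorem}

This theorem serves as a benchmark and rests on known ideas. Part (i) is implicit in \cite{fan2018}. Linearizing a random spanning tree goes back to \cite{cesabianchi2013}, and \cite{padilla2018} note that any spanning tree can precede the search.

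The gap between Theorems~\ref{thm:main} and~\ref{thm:upper} can be very wide. If $s=\lfloor n^{0.9}\rfloor$ and $k$ is a small multiple of $s$, then the mean squared error per vertex is at least of order $n^{-0.1}\log n$ for DFS procedures, while the minimax value is $O(n^{-1}\log n)$. If $s=\lfloor cn\rfloor$ and $k=\lfloor cs/\log n\rfloor$, then every one-run procedure is inconsistent, while the minimax value is $O(n^{-1}\log^2n)$.

To describe the worst possible loss, define
$$\mathcal P(n,s,d)=\inf_{\hat\theta}\ \sup_G\ \frac{\sup_{\theta_0\in l_0[G,s]}\E_{\theta_0}\|\hat\theta-\theta_0\|_2^2}{\mathcal M(G,s)}.$$
Here $G$ ranges over connected graphs with $n$ vertices and average degree at most $d$. The infimum is over all methods that select a run using $G$ and $y$, and then draw $\hat\theta$ from a one-run procedure.

\begin{theorem}
For every $\gamma\in(0,1)$ there is $c_\gamma>0$ such that, if $s\le n^{1-\gamma}$ and $4\le d\le c_\gamma s$, then
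$$C^{-1}\gamma\,d\le\mathcal P(n,s,d)\le C\,d.$$
\label{thm:price}
\end{theorem}

Wider blocks give a corresponding result for the total variation $\sum_{\{i,j\}\in E}|\theta_i-\theta_j|$.

\begin{theorem}
There is a universal $c>0$ with the following property. Let $t>0$ and $\mu=n^{1/3}(t/\sigma_0)^{2/3}$, and suppose that $\mu\le cn$ and $rk\log n\le c\mu$. The parameters of Section~\ref{sec:graphs} can be chosen so that each $\theta_x$ has total variation at most $t$ over $G_x$, and every $r$-run procedure satisfies
$$\ave_x\ \mathcal S_Q(G_x,\theta_x;\ c\sigma_0^2\mu)\le e^{-c\mu}.$$
\label{thm:tv}
\end{theorem}

After division by $n$, this is the rate $t^{2/3}n^{-2/3}$ proved for the DFS fused lasso by \citet[Theorem~2]{padilla2018}. They showed that it is optimal on trees of bounded degree. Theorem~\ref{thm:tv} shows that no DFS procedure improves it over $k$-edge-connected graphs in the stated range. Yet the $\kappa$ chains above have average total variation at most $6t/k$.

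\section{Signal de-noising over nearly regular graphs}
\label{sec:regular}

Some hubs of $G_x$ have degree comparable to $n$. We now show that the failure does not depend on such vertices. We consider \emph{chain procedures}, which apply a fixed Markov kernel $q$ to the vector $(y_{v_1},\ldots,y_{v_n})$ and assign the output back to the vertices. The Horseshoe posterior, the $t$ posterior and the DFS fused lasso all have this form. We write $q_R(\cdot\mid y)$ for the distribution obtained from the run $R$.

\subsection{The graphs}

Let $s\ge32$ and $w=\lceil(s-1)/10\rceil$, so that $2w\le s/4$. Take disjoint cliques $A_1,\ldots,A_s$ and $B_1,\ldots,B_s$, each with $k+1$ vertices. Take also hubs $u_1,\ldots,u_w$ and $u'_1,\ldots,u'_w$. These $K=2s(k+1)+2w$ vertices form the core. Let $p=(p_1,\ldots,p_s)$ be an integer vector with $p_j\ge k$ and $\sum_jp_j=n-K$. Divide the other vertices into sets $P_j$ of size $p_j$, and mark a vertex $b_j$ in each $B_j$. The graph $H_p$ has the clique edges and the following ones.
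\begin{enumerate}
\item[(i)] For $10i-9\le j\le\min(10i+1,s)$, join $u_i$ to all of $A_j$, and join $u'_i$ to all of $B_j$.
\item[(ii)] For each $j$, add one edge between $A_j$ and $B_j\setminus\{b_j\}$.
\item[(iii)] For each $j$, list $b_j$ followed by the vertices of $P_j$. Join any two that are at most $k$ places apart.
\end{enumerate}

All degrees lie between $k$ and $22k$. The sets $A_j$ and the hubs $u_i$ form one side of the graph, and the remaining vertices form the other. Each side is a connected union of overlapping cliques with at least $k+1$ vertices, so each is $k$-edge-connected. Exactly $s$ edges join the sides. Let $\theta_p$ equal $\sigma_0\beta$ on the $K/2$ vertices of the first side and zero elsewhere, where $\beta^2=s\log n/(12K)$. Then $\theta_p\in l_0[H_p,s]$.

\subsection{The lower bound}

\begin{theorem}
Let $s\ge32$ and $sk\le n^{1/26}$. Every chain procedure satisfies
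$$\ave_p\ \max_{R\in\mathcal D(H_p)}\E_{\theta_p}\,q_R\Big(\|\theta-\theta_p\|_2^2\le\frac{\sigma_0^2\,s\log n}{1536}\ \Big|\ y\Big)\le n^{-s/48}.$$
On the other hand, $\mathcal M(H_p,s)\le C\sigma_0^2(s/k)\log n$ if $k\le s$, and $\mathcal M(H_p,s)\le2\sigma_0^2$ if $k>s$.
\label{thm:regular}
\end{theorem}

Here the maximum is outside the expectation, so the run may depend on the graph and the signal but not on the noise. Random roots, and pooling with weights that do not depend on the data, are covered. When $k>s$, the space $l_0[H_p,s]$ is a two-dimensional linear space, and two sample means solve the problem. Even then, on most of these graphs the Horseshoe posterior has error at least of order $s\log n$ along every DFS chain.

\section{Discussion}

The rate $s\log n$ of Horseshoe fusion over graphs is best possible among DFS procedures when $s\le n^{1-\gamma}$, even if the edge connectivity is a small multiple of $s$. A better prior, a better root and the pooling of posteriors all leave this worst case unchanged. Changing the spanning tree does help, and it requires no change to the sampler on the chain.

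These are worst-case statements over families of graphs. They do not indicate a loss over $l_0[G,s]$ on lattices or road networks, whose average degree is bounded. We have not determined the exact leading constant in Theorem~\ref{thm:main}, or whether the extra logarithm in Theorem~\ref{thm:mean} is needed. The exponent $1/26$ in Theorem~\ref{thm:regular} has not been optimized. It would be useful to know which graph properties, beyond connectivity, guarantee that a random search is nearly optimal.

\section*{Appendix}

\subsection*{Results used from the literature}

Theorem numbers refer to the arXiv versions.
\begin{enumerate}
\item[(F1)] \citet[Lemma~1]{padilla2018}. Along a DFS chain of a connected graph, the number of jumps of a signal is at most twice the number of edges it cuts. The same inequality holds for total variation.
\item[(F2)] \citet[Theorems~3.1--3.3]{fan2018}. On a chain, one estimator has risk at most $C\sigma_0^2\max(J,1)\log n$ at every signal with $J$ jumps. For a given $J\in[1,n-1]$, some estimator has risk at most $C\sigma_0^2J\log(en/J)$ at all signals with at most $J$ jumps. If $G$ has average degree $d$ and $4d\le s\le\#E$, then $\mathcal M(G,s)\ge C^{-1}\sigma_0^2(s/d)\{1+\log(\#E/s)\}$.
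\item[(F3)] \cite{nashwilliams1961} and \cite{tutte1961}. A $k$-edge-connected graph has $\lfloor k/2\rfloor$ edge-disjoint spanning trees.
\item[(F4)] \citet[Theorem~2.1]{song2020}. Consider a sequence of chain signals with $J$ jumps, where $1\le J=o(n/\log n)$, and with largest absolute jump $\Delta$. Let $\sigma^2\sim IG(a_\sigma,b_\sigma)$, with $a_\sigma,b_\sigma,\sigma_0$ fixed. Given $\sigma$, let the first coordinate and the increments, each divided by $\sigma$, be independent with densities $\phi_1$ and $\phi$. Suppose that
\begin{itemize}
\item $\phi$ gives mass at most $n^{-(1+u)}$ to $\{|\eta|>J\log n/n^2\}$, for some $u>0$;
\item $-\log\inf\{\phi(\eta):|\eta|\le\Delta/\sigma_0+1\}=O(\log n)$;
\item $-\log\inf\{\phi_1(\eta):|\eta|\le|\theta_{0,1}|/\sigma_0+1\}=O(J\log n)$.
\end{itemize}
Then, for some constant $M$, the expected posterior probability of $\|\theta-\theta_0\|_2^2\ge M\sigma_0^2J\log n$ tends to zero.
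\end{enumerate}

\subsection*{Auxiliary lemmas and proofs}

Let $\mathcal R=\bigcup_x\mathcal D(G_x)$. The first lemma shows that this set is small.

\begin{lemma}
The tree of every run in $\mathcal R$ omits at most $4k$ edges of the path. Moreover, $\#\mathcal R\le n^{28k}$.
\label{lemma:runs}
\end{lemma}

\begin{proof}
Let $T$ be the tree of such a run. Deleting the hubs from $T$ leaves a collection of intervals of the path. Let $\{u,v\}$ be a path edge that is not in $T$. Its ends lie in different intervals, and by (D1) we may assume that $v$ is a descendant of $u$. The route in $T$ from $u$ down to $v$ must leave the interval of $u$, and it can do so only through a hub. Charge $\{u,v\}$ to the first hub on this route. The parent of that hub lies in the interval of $u$, and $\{u,v\}$ is one of at most two path edges leaving that interval. So each hub is charged at most twice, and at most $4k$ path edges are omitted.

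The tree has $n-1$ edges and the path has $n-2k-1$. Hence at most $6k$ edges of $T$ meet a hub. A set of size $N$ has at most $(N+1)^j$ subsets of size at most $j$. There are therefore at most $n^{4k}$ choices for the omitted edges, $n^{12k}$ for the edges at hubs, and $n$ for the root.

A vertex with no child is either a hub or an end of one of at most $4k+1$ intervals. So there are at most $10k+2$ such vertices. If $c_v$ is the number of children of $v$, then $\sum_v\max(c_v-1,0)$ is one less than the number of childless vertices. By (D2), the number of discovery orders is at most
$$\prod_vc_v!\le\prod_vn^{\max(c_v-1,0)}\le n^{10k+1}.$$
Altogether, $\#\mathcal R\le n^{26k+2}\le n^{28k}$.
\end{proof}

The next lemma concerns the classical prior with one spike in each window; see \citet[Chapter~8]{johnstone2019}. We need an exponential probability bound, so that a union bound over $\mathcal R$ is affordable.

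\begin{lemma}
Let $x_1,\ldots,x_m$ be independent and uniform on $\{1,\ldots,\ell\}$. Let $Y_j=he_{x_j}+Z_j$, with $h$ as in (\ref{eqn:signal}) and independent $Z_j\sim N(0,I_\ell)$. Let $\xi_j\in\R^\ell$ and $\tilde x_j\in\{1,\ldots,\ell\}$ be functions of $Y=(Y_1,\ldots,Y_m)$ and of independent randomness. Then $P(\tilde x_j=x_j)\le\ell^{-\delta^2}$, and
$$P\Big(\sum_{j=1}^m\|\xi_j-he_{x_j}\|_2^2\le(1-\delta)^2mh^2\Big)\le\big(4\ell^{-\delta^3}\big)^m.$$
\label{lemma:spikes}
\end{lemma}

\begin{proof}
For a set $I$ of $\nu$ indices, let $P_I$ be the law obtained by putting $Y_j=Z_j$ for $j\in I$. Under $P_I$, the vector $(x_j)_{j\in I}$ is independent of $Y$ and of the estimators. The likelihood ratio is
$$L=\frac{dP}{dP_I}=\exp\Big(h\sum_{j\in I}Y_{j,x_j}-\frac{\nu h^2}{2}\Big),$$
and its moment of order $\alpha$ under $P_I$ is $\exp\{\alpha(\alpha-1)\nu h^2/2\}$. H\"older's inequality with $\alpha=1/(1-\delta)$ gives, for every event $F$,
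\begin{equation}
P(F)\le\ell^{\delta(1-\delta)\nu}P_I(F)^\delta.
\label{eqn:holder}
\end{equation}
Taking $I=\{j\}$ and $F=\{\tilde x_j=x_j\}$, for which $P_I(F)=1/\ell$, proves the first claim.

Call $j$ a hit if $\|\xi_j-he_{x_j}\|_2^2<(1-\delta)h^2$. The average squared distance from any point to $N$ distinct vectors $he_i$ is at least $(1-1/N)h^2$. So, for a given $\xi_j$, fewer than $1/\delta$ values of $x_j$ produce a hit. The $P_I$-probability that all $j\in I$ are hits is thus at most $(\delta\ell)^{-\nu}$. By (\ref{eqn:holder}) and $\delta^{-\delta}\le2$, the $P$-probability is at most $(2\ell^{-\delta^2})^\nu$. The event in the lemma requires at least $\nu=\lceil\delta m\rceil$ hits. Summing over at most $2^m$ sets $I$ of this size proves the second claim.
\end{proof}

\begin{lemma}
For the family of Section~\ref{sec:graphs}, every $r$-run procedure satisfies
$$\ave_x\ \mathcal S_Q\big(G_x,\theta_x;\ 2(1-\delta)^4\sigma_0^2m\log\ell\big)\le n^{28kr}\big(4\ell^{-\delta^3}\big)^m.$$
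\label{lemma:master}
\end{lemma}

\begin{proof}
Bound the maximum in (\ref{eqn:success}) by the sum over $\mathcal R^r$. This set does not depend on $x$, and by Lemma~\ref{lemma:runs} it has at most $n^{28kr}$ elements. Fix one element, draw $x$ uniformly, draw $y$ with mean $\theta_x$, and draw $\theta$ from $Q$.

Let $Y_{j,i}$ and $\xi_{j,i}$ be the sums of $y$ and of $\theta$ over block $i$ of window $j$, divided by $\sigma_0\sqrt a$. Then $Y$ follows the model of Lemma~\ref{lemma:spikes}. The component of $\theta_x$ orthogonal to the block indicators is the same for all $x$. The corresponding component of $y$ is therefore independent of $(x,Y)$, and it counts as independent randomness. By Bessel's inequality,
$$\|\theta-\theta_x\|_2^2\ge\sigma_0^2\sum_j\|\xi_j-he_{x_j}\|_2^2.$$
Since $(1-\delta)^2h^2=2(1-\delta)^4\log\ell$, Lemma~\ref{lemma:spikes} bounds each term of the sum by $(4\ell^{-\delta^3})^m$.
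\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assumption~\ref{assump:range} implies $k\le cs$, $s\ge1/c$ and $n/s\ge1/c$. For small enough $c$, the choice (\ref{eqn:choice}) therefore satisfies $m\ge k$ and (\ref{eqn:fit}), as well as
$$2m\log\ell\ge(1-\delta)s\log(n/s),\qquad 4\ell^{-\delta^3}\le\ell^{-\delta^3/2}.$$
As $(1-\delta)^5\ge1-\varepsilon$, the radius in Lemma~\ref{lemma:master} is at least $(1-\varepsilon)\sigma_0^2s\log(n/s)$. The bound in that lemma is at most
$$\exp\big[\{28c-\delta^3(1-\delta)/4\}\,s\log(n/s)\big].$$
It remains to take $29c\le\delta^3(1-\delta)/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
By scaling, take $\sigma_0=1$. The hypotheses give $m\to\infty$, $\ell\to\infty$ and $k=o(m)$, so the family is defined for large $n$. Let $X_j$ be the vertex of $S_x$ in window $j$, and let $\pi_j\in\R^n$ be its conditional distribution given $y$. The prior and the likelihood factor over the windows, so the $X_j$ are conditionally independent. Applying Lemma~\ref{lemma:spikes} to a draw from $\pi_j$ gives
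$$\E\,\pi_j(X_j)=\E\|\pi_j\|_2^2\le\ell^{-\delta^2}\to0.$$
Put $g=\sum_j(e_{X_j}-\pi_j)$. Its terms have disjoint supports, and Markov's inequality yields
\begin{equation}
\begin{aligned}
\langle\theta_x,g\rangle&=h\sum_j\{1-\pi_j(X_j)\}=hm\{1-o_P(1)\},\\
\|g\|_2^2&\le\sum_j(1+\|\pi_j\|_2^2)=m\{1+o_P(1)\}.
\end{aligned}
\label{eqn:g}
\end{equation}

Fix $R\in\mathcal R$. Given $y$, the quantity $\langle f(R,y),g\rangle$ is a sum of $m$ independent centered variables, each confined to an interval of length $2\|y\|_\infty$. By Hoeffding's inequality, it exceeds $\|y\|_\infty\sqrt{58mk\log n}$ with conditional probability at most $n^{-29k}$. By Lemma~\ref{lemma:runs}, with probability at least $1-1/n$ this happens for no $R\in\mathcal R$. Also, $\|y\|_\infty\le4\sqrt{\log n}$ with probability tending to one. On these events, every convex combination $\hat\theta$ satisfies
$$\langle\hat\theta,g\rangle\le4\sqrt{58mk}\,\log n=o(hm),$$
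because $k\log^2n=o(mh^2)$. From (\ref{eqn:g}) and the Cauchy--Schwarz inequality, simultaneously for all such $\hat\theta$,
$$\|\hat\theta-\theta_x\|_2^2\ge\{1-o_P(1)\}mh^2=\{1-o_P(1)\}(1-\delta)^2s\log(n/s).$$
Since $(1-\delta)^2>1-\varepsilon$, the lower bound follows.

For the last assertion, condition on $\sigma,\tau$ and all $\lambda_i$. The conditional posterior mean $\zeta$ solves
$$y_v=\zeta_v+\sum_uc_{uv}(\zeta_v-\zeta_u)+c_v\zeta_v,\qquad v\in V,$$
for nonnegative coefficients $c_{uv}$ and $c_v$. Choose $v$ to maximize $|\zeta_v|$. No term on the right then has sign opposite to that of $\zeta_v$, so $|\zeta_v|\le|y_v|$. Averaging over the posterior of the scales preserves the bound $\|\zeta\|_\infty\le\|y\|_\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The trees exist by (F3), and $\kappa\ge k/3$. Let $J_i$ be the number of jumps of $\theta_0$ along chain $i$. The trees are edge-disjoint, so (F1) gives $\sum_iJ_i\le2s$, and the average of the $J_i$ is at most $6s/k$. For part (i), apply the first estimator of (F2) along each chain, average the results, and use convexity of the loss.

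For part (ii), we may reduce $M_n$ so that $M_n(s/k)\log n=o(n)$. At most a fraction $6/\sqrt{M_n}$ of the chains have $J_i>\sqrt{M_n}\,s/k$. The others have $1\le J_i=o(n/\log n)$, and we check (F4) for them. By \citet[Theorem~1]{carvalho2010}, the Horseshoe density with scale $\tau$ satisfies
$$C^{-1}\tau^{-1}\log(1+4\tau^2/\eta^2)\le\phi(\eta)\le C\tau/\eta^2.$$
With $\tau=n^{-4}$, the mass of $\{|\eta|>n^{-2}\}$ is $O(n^{-2})$, and $-\log\phi(\eta)\le C\log n$ for $|\eta|\le2\sqrt{2\log n}+1$. The condition on the normal density $\phi_1$ follows from the bound on $\|\theta_0\|_\infty$.

Thus (F4) applies to every sequence of such chain signals, and in particular to a nearly least favorable one. It follows that the expected posterior probability of $\|\theta-\theta_0\|_2^2>\sqrt{M_n}\,\sigma_0^2J_i\log n$ tends to zero uniformly over these chains. Averaging over $i$ proves part (ii).
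\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
We have $n\ge s\ge4/c_\gamma$ and $n/s\ge n^\gamma$. So both $s$ and $n/s$ are as large as we need once $c_\gamma$ is small.

By (F1) and (F2), an estimator along any DFS chain has risk at most $C\sigma_0^2s\log(n/s)$. Since $\#E\ge n-1$, (F2) also gives $\mathcal M(G,s)\ge C^{-1}\sigma_0^2(s/d)\log(n/s)$. This proves the upper bound.

For the lower bound, let $k=\lfloor d/2\rfloor-1$. Then $k\ge d/6$, and each $G_x$ has average degree at most $d$. For small $c_\gamma$, Assumption~\ref{assump:range} holds with $r=1$ and $c=c(1/2)$. The bound in Theorem~\ref{thm:main} is then at most $1/n$. So every method has risk at least $\frac14\sigma_0^2s\log(n/s)\ge\frac14\gamma\sigma_0^2s\log n$ at some pair $(G_x,\theta_x)$. Theorem~\ref{thm:upper}(i) gives $\mathcal M(G_x,s)\le C\sigma_0^2(s/k)\log n$, and the result follows.
\end{proof}

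\begin{proof}[Proof of Theorem~\ref{thm:tv}]
Take $\delta=1/2$ and a fixed $\ell$ with $4\ell^{-1/8}\le e^{-1}$. Then $h$ is a constant and $\log\ell\ge8$. Put
$$c_1=(4h\sqrt\ell)^{-2/3},\qquad m=\lfloor c_1\mu\rfloor,\qquad a=\lfloor n/(2m\ell)\rfloor.$$
For small $c$, the hypotheses give $m\ge\max(k,c_1\mu/2)$, $a\ge n/(4m\ell)$ and (\ref{eqn:fit}). The total variation of $\theta_x$ over $G_x$ is
$$2m\sigma_0ha^{-1/2}\le4h\sqrt\ell\,\sigma_0m^{3/2}n^{-1/2}\le t.$$
The radius in Lemma~\ref{lemma:master} is at least $\sigma_0^2m$, and the probability bound is at most $\exp(28c\mu-c_1\mu/2)$. Taking $29c\le c_1/2$ finishes the proof.
\end{proof}

For the graphs $H_p$, we show that a single vector is close to the reordered signal for very few values of $p$. Write $\theta_p^R$ for $\theta_p$ listed in the discovery order of $R$, and put
$$\rho=\|\theta_p\|_2^2/64=\sigma_0^2s\log n/1536.$$

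\begin{lemma}
Let $s\ge32$ and $sk\le n^{1/26}$, and fix $\xi\in\R^n$. The fraction of vectors $p$ for which $\|\xi-\theta_p^R\|_2^2\le\rho$ holds for some $R\in\mathcal D(H_p)$ is at most $n^{-s/12}$.
\label{lemma:cover}
\end{lemma}

\begin{proof}
Fix such a pair $(p,R)$. By (D2) and (D3), a connected vertex set is discovered consecutively if it contains the parent of no vertex outside it. Indeed, it is then the set of descendants of its first vertex.

We apply this twice. First, the sets $A_j\cup B_j\cup P_j$ are the components left when the hubs are deleted. Call $j$ regular if its component contains the parent of no hub. At least $s-2w\ge3s/4$ indices are regular. Their components are discovered consecutively and do not contain the root.

Second, deleting $b_j$ leaves exactly two components, namely $P_j$ and the rest, which we call $O_j$. A component that does not contain the root is entered only after $b_j$ is discovered, so it is discovered consecutively.

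Let $\omega(1),\ldots,\omega(s)$ list the indices in the order in which the sets $P_j$ are discovered, with one exception. If the root lies in some $P_{j_0}$, put $j_0$ last, and let $o$ be the number of vertices of $P_{j_0}$ discovered before $O_{j_0}$. Otherwise let $o=0$. Define $L_0=0$ and $L_i=p_{\omega(1)}+\cdots+p_{\omega(i)}$. If $P_{\omega(i)}$ does not contain the root, it occupies the positions from $o+L_{i-1}+K'+1$ to $o+L_i+K'$, where $K'\le K$ counts the core vertices discovered earlier. Consequently, if $\omega(i)$ is regular, each vertex of $A_{\omega(i)}$ has position within $2K$ of either $o+L_{i-1}$ or $o+L_i$.

Now let $\hat S=\{i:\xi_i\ge\sigma_0\beta/2\}$. This set differs from the support of $\theta_p^R$ in at most
$$4\rho/(\sigma_0\beta)^2=K/32\le s(k+1)/8$$
positions. So $\#\hat S\le K$, and at most $s/8$ of the cliques $A_j$ have no position in $\hat S$. At least $5s/8$ regular indices therefore have a clique that meets $\hat S$. Each of them supplies an index $i\in\{0,\ldots,s\}$ such that $o+L_i$ is within $2K$ of $\hat S$, and no $i$ is supplied more than twice. After discarding $i=0$ and $i=s$, at least $5s/16-2\ge s/4$ indices remain.

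The vector $p$ is determined by $\omega$ and $L_1,\ldots,L_{s-1}$. Put $\nu=\lceil s/4\rceil$. There are $s!$ choices for $\omega$, at most $n$ for $o$, and at most $2^s$ for a set of $\nu$ indices as above. At each of these indices, $L_i$ has at most $K(4K+1)\le5K^2$ values. At each other index it has at most $n$. The number of possible $p$ is thus at most $s!\,2^sn^s(5K^2/n)^\nu$.

Since $K\le5sk$, we have $5K^2\le n$ and $K+sk\le n/2$. The total number of vectors $p$ is
$$\binom{n-K-sk+s-1}{s-1}\ge\Big(\frac n{2s}\Big)^{s-1}.$$
The fraction in question is therefore at most $n\{(4s^2)^4\,5K^2/n\}^{s/4}$. Finally,
$$(4s^2)^4\,5K^2\le32000\,s^{10}k^2\le(sk)^{13}\le n^{1/2},$$
so the fraction is at most $n^{1-s/8}\le n^{-s/12}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regular}]
For each $p$, fix a run that attains the maximum, and let $\vartheta_p$ be the signal listed in its order. The reordered data $\tilde y$ have law $N(\vartheta_p,\sigma_0^2I_n)$. Put
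$$\psi_p(\tilde y)=q\big(\|\xi-\vartheta_p\|_2^2\le\rho\mid\tilde y\big).$$
Lemma~\ref{lemma:cover} gives $\ave_p\psi_p(\tilde y)\le n^{-s/12}$ for every $\tilde y$. The likelihood ratio of $N(\vartheta_p,\sigma_0^2I_n)$ to $N(0,\sigma_0^2I_n)$ has second moment $\exp(\|\vartheta_p\|_2^2/\sigma_0^2)=n^{s/24}$ under the latter law. Since $0\le\psi_p\le1$, the Cauchy--Schwarz and Jensen inequalities give
$$\ave_p\E_{\vartheta_p}\psi_p\le n^{s/48}\Big(\ave_p\E_0\psi_p\Big)^{1/2}\le n^{s/48-s/24}=n^{-s/48}.$$

If $k\le s$, then $H_p$ is $k$-edge-connected and Theorem~\ref{thm:upper}(i) applies. If $k>s$, a signal that is not constant on one of the sides cuts at least $k>s$ edges. Every member of $l_0[H_p,s]$ is then constant on both sides. Estimating each side by its sample mean has risk $2\sigma_0^2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Banerjee(2021)]{banerjee2021}
Banerjee, S. (2021). Horseshoe shrinkage methods for Bayesian fusion estimation. arXiv:2102.07378.

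\bibitem[Banerjee and Shen(2020)]{banerjeeshen2020}
Banerjee, S. and Shen, W. (2020). Graph signal denoising using $t$-shrinkage priors. arXiv:2012.13696.

\bibitem[Carvalho et al.(2010)]{carvalho2010}
Carvalho, C. M., Polson, N. G., and Scott, J. G. (2010). The horseshoe estimator for sparse signals. \emph{Biometrika}, 97:465--480.

\bibitem[Cesa-Bianchi et al.(2013)]{cesabianchi2013}
Cesa-Bianchi, N., Gentile, C., Vitale, F., and Zappella, G. (2013). Random spanning trees and the prediction of weighted graphs. \emph{Journal of Machine Learning Research}, 14:1251--1284.

\bibitem[Chv\'atal(1973)]{chvatal1973}
Chv\'atal, V. (1973). Tough graphs and Hamiltonian circuits. \emph{Discrete Mathematics}, 5:215--228.

\bibitem[Cormen et al.(2009)]{cormen2009}
Cormen, T. H., Leiserson, C. E., Rivest, R. L., and Stein, C. (2009). \emph{Introduction to Algorithms}, third edition. MIT Press.

\bibitem[Fan and Guan(2018)]{fan2018}
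Fan, Z. and Guan, L. (2018). Approximate $\ell_0$-penalized estimation of piecewise-constant signals on graphs. \emph{The Annals of Statistics}, 46:3217--3245. arXiv:1703.01421.

\bibitem[Herbster et al.(2008)]{herbster2008}
Herbster, M., Lever, G., and Pontil, M. (2008). Online prediction on large diameter graphs. In \emph{Advances in Neural Information Processing Systems 21}.

\bibitem[Johnstone(2019)]{johnstone2019}
Johnstone, I. M. (2019). \emph{Gaussian Estimation: Sequence and Wavelet Models}. Book draft.

\bibitem[Nash-Williams(1961)]{nashwilliams1961}
Nash-Williams, C. St. J. A. (1961). Edge-disjoint spanning trees of finite graphs. \emph{Journal of the London Mathematical Society}, 36:445--450.

\bibitem[OpenAI(2026)]{openai2026}
OpenAI (2026). The strong thin tree conjecture. Preprint, github.com/openai/math.

\bibitem[Padilla et al.(2018)]{padilla2018}
Padilla, O. H. M., Sharpnack, J., Scott, J. G., and Tibshirani, R. J. (2018). The DFS fused lasso: Linear-time denoising over general graphs. \emph{Journal of Machine Learning Research}, 18(176):1--36. arXiv:1608.03384.

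\bibitem[Song and Cheng(2020)]{song2020}
Song, Q. and Cheng, G. (2020). Bayesian fusion estimation via $t$ shrinkage. \emph{Sankhya A}, 82:353--385. arXiv:1812.10594.

\bibitem[Tarjan(1972)]{tarjan1972}
Tarjan, R. (1972). Depth-first search and linear graph algorithms. \emph{SIAM Journal on Computing}, 1:146--160.

\bibitem[Tibshirani et al.(2005)]{tibshirani2005}
Tibshirani, R., Saunders, M., Rosset, S., Zhu, J., and Knight, K. (2005). Sparsity and smoothness via the fused lasso. \emph{Journal of the Royal Statistical Society, Series B}, 67:91--108.

\bibitem[Tutte(1961)]{tutte1961}
Tutte, W. T. (1961). On the problem of decomposing a graph into $n$ connected factors. \emph{Journal of the London Mathematical Society}, 36:221--230.

\end{thebibliography}

\end{document}
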